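# Sharp Constants for Euclidean Stochastic Composite Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the minimization of $f+h$ over a closed convex subset of a Euclidean ball of radius $R$. Here $f$ is convex with $L$-Lipschitz gradient on the whole space, $h$ is convex and $\mathcal M$-Lipschitz, and only subgradients of the sum are observed, with variance at most $\sigma^2$. Lan determined the order of the best error after $N$ oracle calls. We show that a damped version of his AC-SA algorithm has expected error at most

$$\frac{LR^2}{N^2}+\frac{\sqrt5}{2}\,\frac{R\sqrt{\mathcal M^2+\sigma^2}}{\sqrt N}+\frac{6\mathcal MR}{N}.$$

Our main result is a matching lower bound on the two leading constants, for deterministic methods in dimension at least $2N+3$ as $N\to\infty$. The constant $1$ cannot be reduced, and if it is kept, neither can $\sqrt5/2$, even when $\sigma=0$. The minimax error of the composite class can thus exceed the sum of the minimax errors of its two components. We also show that, for $\sigma=0$ and to first order in $\mathcal M$, the constant $\sqrt5/2$ drops to $1$ when the components are observed separately.

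**Keywords:** convex optimization, stochastic approximation, complexity, lower bound, optimal method

**AMS subject classification:** 90C25, 90C15, 62L20, 68Q25

## 1 Introduction

Consider the stochastic composite optimization problem

$$\Psi^*:=\min_{x\in X}\{\Psi(x):=f(x)+h(x)\}.\tag{1}$$

The norm on $\mathbb R^n$ is Euclidean. The set $X$ is closed and convex, and we know a point $x_1\in X$ with $\|x-x_1\|\le R$ for all $x\in X$. The function $f:\mathbb R^n\to\mathbb R$ is convex with $L$-Lipschitz gradient, $L>0$, and $h$ is convex and $\mathcal M$-Lipschitz. At a search point $x$, a stochastic oracle returns $G(x,\xi_t)$, where $\xi_1,\xi_2,\dots$ are i.i.d. We assume the following.

**A1:** There is a selection $h'(x)\in\partial h(x)$ with $\|h'(x)\|\le\mathcal M$ such that

$$\mathbb E[G(x,\xi_t)]=\nabla f(x)+h'(x),\qquad \mathbb E\|G(x,\xi_t)-\nabla f(x)-h'(x)\|^2\le\sigma^2 .$$

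In high dimension, the minimax error of deterministic methods is known exactly in two special cases.

*Case I: non-smooth optimization.* If $f=0$ and $\sigma=0$, it is $(1+o(1))\mathcal MR/\sqrt N$. See Nemirovski and Yudin [13] and Drori and Teboulle [5].

*Case II: smooth optimization.* If $h=0$ and $\sigma=0$, it is $(1+o(1))LR^2/N^2$. For unconstrained problems with a minimizer within distance $R$, the upper bound comes from the optimized gradient method [4,10] and the lower bound is due to Drori [2]. Jang, Das Gupta and Ryu [9] extended both to problems with a constraint or another term accessed through its prox-mapping.

For the general problem, Lan [11] showed that the accelerated stochastic approximation (AC-SA) algorithm satisfies

$$\mathbb E[\Psi(\hat x_N)-\Psi^*]\le C_1\frac{LR^2}{N^2}+C_2\frac{R\sqrt{\mathcal M^2+\sigma^2}}{\sqrt N}\tag{2}$$

with $C_1=4$ and $C_2=8$. His result also covers other norms, and functions $f$ defined only on $X$. He deduced that (2) has optimal order from the lower bounds for the special cases. He also stressed that AC-SA needs no separate access to $f$ and $h$.

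These observations raise two questions. Do the special cases also determine the constants, so that (2) is attainable with $C_1=C_2=1+o(1)$? And is separate access to the components really of no use? We answer both in the negative.

Firstly, we show that damping one step of AC-SA gives (2) with $C_1=1$ and $C_2=\sqrt5/2+\mathcal O(N^{-1/2})$. The method uses one oracle call and one projection per iteration, and all its search points are feasible. Secondly, we prove that these constants are asymptotically the best possible for deterministic methods in high dimension: $C_1\ge1$, and $C_1=1$ forces $C_2\ge\sqrt5/2$. Thirdly, we show that with an exact oracle for each component, the first-order effect of a small non-smooth term is $\mathcal MR/\sqrt N$, with constant exactly $1$.

These results should be distinguished from several related ones. The method of Drori and Taylor [3], which uses subspace searches, has the optimal constant in each of Cases I and II, but their guarantee does not concern sums. The bounds for sums in [6,12] are optimal in order only. Grimmer and Shen [7] and Condat and Richtárik [1] give exact bounds for non-accelerated stochastic gradient methods.

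We use several known ideas. The factor-two gain in the smooth term is that of [4,10,14]. Our lower bound starts from a smoothed maximum of affine functions and a resisting oracle, as in [2,8,13]. In those constructions a query uncovers one new coordinate. In ours, $f$ and $h$ may each uncover two, and the second cancels in the sum. To our knowledge this mechanism, and the constant $\sqrt5/2$, are new.

Section 2 presents the algorithm. Section 3 states the lower bound and its consequences. The proofs are in Section 4, and Section 5 concludes.

### 1.1 Notation and terminology

- $\Pi_X$ is the projection onto $X$, and $x^*$ is an optimal solution of (1).
- Constants hidden in $\mathcal O(\cdot)$ are absolute.
- We write $\mu:=\mathcal MN^{3/2}/(LR)$, so that $\mathcal MR/\sqrt N=\mu LR^2/N^2$.
- A method is *deterministic* if its search points and its output $\hat x_N\in X$ are functions of the preceding oracle answers. It may depend on $X,L,\mathcal M,\sigma,R$ and $N$.
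- For $\sigma=0$, the *sum oracle* returns $\nabla f(x)+h'(x)$, and the *separate oracle* returns the pair $(\nabla f(x),h'(x))$. The selection $h'$ is part of the instance, as in [11].

## 2 Damped accelerated stochastic approximation

The algorithm uses stepsizes $0<c_t\le a_t$ with $c_1=a_1$. Put $A_t:=a_1+\dots+a_t$ and $A_0:=0$.

**The damped AC-SA algorithm:**

0) Set $x_1^{ag}=x_1$ and $t=1$.

1) Set $x_t^{md}=(A_{t-1}x_t^{ag}+a_tx_t)/A_t$.

2) Obtain $G_t=G(x_t^{md},\xi_t)$ and set

$$x_{t+1}=\Pi_X(x_t-a_tG_t),\qquad x_{t+1}^{ag}=x_t^{md}+\frac{c_t}{A_t}(x_{t+1}-x_t).\tag{3}$$

3) Increase $t$ by one and return to step 1.

The choice $c_t=a_t$ gives AC-SA. In general $x^{ag}_{t+1}$ is a convex combination of $x_t^{ag}$, $x_t$ and $x_{t+1}$, so all points lie in $X$.

Our stepsizes depend on a parameter $\eta>0$. Starting from $H_0=0$, let $a_t$ be the positive solution of

$$La_t^2=\Big(1-\frac{a_t}{\eta}\Big)(a_t+A_{t-1}+H_{t-1}),\tag{4}$$

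which is unique and smaller than $\eta$. Then put

$$S_t:=A_t+H_{t-1},\qquad c_t:=\frac{a_tA_t}{S_t},\qquad H_t:=A_t\Big(1-\frac{c_t}{\eta}\Big).\tag{5}$$

**Theorem 1** *Consider problem (1) under Assumption A1, with $\mathcal M^2+\sigma^2>0$. Use the stepsizes (4)–(5) with*

$$\eta=\frac{\sqrt5\,R}{2\sqrt{N(\mathcal M^2+\sigma^2)}}.$$

*Then, for every $N\ge1$,*

$$\mathbb E[\Psi(x_{N+1}^{ag})-\Psi^*]\le\frac{LR^2}{N^2}+\frac{\sqrt5}{2}\,\frac{R\sqrt{\mathcal M^2+\sigma^2}}{\sqrt N}+\frac{6\mathcal MR}{N}.\tag{6}$$

*Remark 1* The constant $\sqrt5/2$ has a simple origin. Let $d_t=x_{t+1}-x_t$. When the smooth term dominates, $c_t\approx a_t/2$, and the proof pairs $h'(x_t^{md})$ with approximately $a_t(d_t-d_{t+1}/2)$. The vector $(1,-1/2)$ has norm $\sqrt5/2$. For this estimate to be tight, the subgradient of $h$ must be correlated with a direction that the method has not yet seen. The next section shows that this can happen.

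## 3 A lower bound and the cost of observing only the sum

### 3.1 The lower bound

In the following theorem, the method may query any point of $\mathbb R^n$ and may also be given exact function values.

**Theorem 2** *There are absolute constants $s_0>0$ and $N_0$ with the following property. Let $N\ge N_0$, $n\ge2N+3$ and $\sigma=0$, and let $X$ be a ball of radius $R$. Let $0\le s\le\min\{s_0,\mu/\sqrt5\}$. For every deterministic method making $N$ calls to the sum oracle, there is an instance of (1) on which*

$$\Psi(\hat x_N)-\Psi^*\ge\big(1-\mathcal O(N^{-1/3})\big)\Big(1+\sqrt{\mu^2-s^2}+\frac s2-\frac{3s^2}4\Big)\frac{LR^2}{N^2}.\tag{7}$$

*For $s=0$, the same holds with the separate oracle.*

### 3.2 Comparison with separate access

The gain $s/2$ in (7) is not available against a method that sees both components.

**Theorem 3** *Consider problem (1) with $\sigma=0$ and $0<\mu\le1/4$. There is a deterministic method making $N$ calls to the separate oracle such that*

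$$\Psi(\hat x_N)-\Psi^*\le\big(1+\mu+\mathcal O(\mu^2+N^{-1/2})\big)\frac{LR^2}{N^2}.$$

Let $\mathcal E_N^{\rm sum}(\mu)$ and $\mathcal E_N^{\rm sep}(\mu)$ be the minimax errors of deterministic methods with the two oracles, on a ball of radius $R$ in $\mathbb R^{2N+3}$, divided by $LR^2/N^2$.

**Corollary 1** *The following hold as $N\to\infty$.*

*a) For every fixed $\mu>0$,*

$$1+\mu<\liminf\mathcal E_N^{\rm sum}(\mu)\le\limsup\mathcal E_N^{\rm sum}(\mu)\le1+\tfrac{\sqrt5}2\mu .$$

*b) For every sufficiently small fixed $\mu>0$,*

$$\liminf\mathcal E_N^{\rm sum}(\mu)\ge1+\tfrac{\sqrt5}2\mu-\tfrac3{20}\mu^2,$$

*whereas all limit points of $\mathcal E_N^{\rm sep}(\mu)$ lie between $1+\mu$ and $1+\mu+\mathcal O(\mu^2)$.*

*c) Suppose that deterministic methods achieve (2) up to a factor $1+o(1)$, uniformly in the dimension and in $L,\mathcal M,\sigma,R$. Then $C_1\ge1$. If $C_1=1$, then $C_2\ge\sqrt5/2$. The pair $(1,\sqrt5/2)$ is achieved in this sense.*

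*Proof.* The upper bounds are Theorems 1 and 3. In (7), a small $s>0$ gives the strict inequality in a). The choices $s=\mu/\sqrt5$ and $s=0$ give the lower bounds in b). Under the hypothesis of c), part b) yields $C_1+C_2\mu\ge1+\frac{\sqrt5}2\mu-\frac3{20}\mu^2$ for all small $\mu$. Let $\mu\downarrow0$. ∎

## 4 Convergence and complexity analysis

### 4.1 Analysis of the damped AC-SA algorithm

Write

$$d_t:=x_{t+1}-x_t,\quad p_t:=\nabla f(x_t^{md}),\quad q_t:=h'(x_t^{md}),\quad\bar c_t:=a_t-c_t,\quad c_0:=0.$$

The first lemma holds for all admissible stepsizes and all vectors $G_t$. The vectors $W_t$ in it may depend on the entire run.

**Lemma 1** *Let $W_0,\dots,W_N\in\mathbb R^n$ satisfy $W_0=W_N=0$. Put $U_t:=c_td_t-W_t$ and $D_t:=U_t+W_{t-1}$. Then*

$$A_N[\Psi(x^{ag}_{N+1})-\Psi^*]\le\sum_{t=1}^N\Big[a_t\langle p_t+q_t,x_t-x^*\rangle+\langle p_t,D_t\rangle+\frac{L\|U_t\|^2}{2A_t}\Big]+\mathcal R,\tag{8}$$

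*where $\mathcal R:=2\mathcal MR\,\big(c_N+\sum_{t=1}^N|c_t-c_{t-1}|\big)$.*

*Proof.* We use different auxiliary sequences for $f$ and $h$.

For $f$, let $v_t:=x_{t+1}^{ag}-W_t/A_t$ and $v_0:=x_1$. Then

$$A_tv_t=A_{t-1}v_{t-1}+a_tx_t+D_t,\qquad v_t-x_t^{md}=U_t/A_t .$$

Bound $f(v_t)$ by the linearization of $f$ at $x_t^{md}$ plus $\frac L2\|v_t-x_t^{md}\|^2$. The linearization is at most $f$ at $v_{t-1}$ and at $x^*$. Hence

$$A_tf(v_t)\le A_{t-1}f(v_{t-1})+a_tf(x^*)+\langle p_t,a_t(x_t-x^*)+D_t\rangle+\frac{L\|U_t\|^2}{2A_t}.\tag{9}$$

For $h$, let $B_t:=A_t-c_t$, so that $B_0=B_1=0$. Put $m_1:=x_1$, and for $t\ge2$ define $m_t$ by

$$B_tm_t=A_tx_t^{md}-c_tx_t=A_tx_{t+1}^{ag}-c_tx_{t+1}.$$

Then $B_tm_t=B_{t-1}m_{t-1}+(B_t-B_{t-1})x_t$, where $B_t-B_{t-1}=c_{t-1}+\bar c_t>0$. So $m_t\in X$, and the points $m_{t-1},m_t,x_t^{md},x_t$ lie on a segment in this order.

Let $\ell_t$ be the linearization of $h$ at $x_t^{md}$ with slope $q_t$. The function $h-\ell_t$ is convex and nonnegative, and it vanishes at $x_t^{md}$. Therefore $B_t(h-\ell_t)(m_t)\le B_{t-1}(h-\ell_t)(m_{t-1})$, that is,

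$$B_th(m_t)\le B_{t-1}h(m_{t-1})+(B_t-B_{t-1})\ell_t(x_t).$$

Sum over $t$, using $\ell_t(x_t)\le h(x^*)+\langle q_t,x_t-x^*\rangle$ and $B_t-B_{t-1}=a_t-(c_t-c_{t-1})$. We also have $A_Nh(x_{N+1}^{ag})\le B_Nh(m_N)+c_Nh(x_{N+1})$, and $X$ has diameter at most $2R$. This gives

$$A_N[h(x_{N+1}^{ag})-h(x^*)]\le\sum_{t=1}^Na_t\langle q_t,x_t-x^*\rangle+\mathcal R.$$

Adding the sum of (9) and noting that $v_N=x_{N+1}^{ag}$, we obtain (8). ∎

The projection in (3) satisfies $\langle a_tG_t+d_t,y-x_{t+1}\rangle\ge0$ for all $y\in X$. Hence, if $W$ is a nonnegative multiple of a vector in $X-x_{t+1}$,

$$\langle G_t,a_t(x_{t+1}-x^*)-W\rangle\le\tfrac12\|x_t-x^*\|^2-\tfrac12\|x_{t+1}-x^*\|^2-\tfrac12\|d_t\|^2+\frac{\langle d_t,W\rangle}{a_t}.\tag{10}$$

The next two lemmas concern the stepsizes (4)–(5). Put $\vartheta_t:=1-a_t/\eta=La_t^2/S_t$.

**Lemma 2** *The sequences $a_t$ and $c_t$ are nondecreasing. The ratios $\rho_t:=a_t/A_{t-1}$, $t\ge2$, satisfy $\rho_t\le\rho_2\le2$ and $\rho_2^2\ge1+\vartheta_1$.*

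*Proof.* By (4), $a_{t+1}$ is an increasing function of $A_t+H_t$, so $a_2\ge a_1$. We have $A_t+H_t=2A_t-A_t^2/z_t$, where $z_t:=\eta S_t/a_t=\eta La_t/\vartheta_t\ge A_t$. The number $z_t$ increases with $a_t$, and $2A-A^2/z$ is nondecreasing in both variables when $A\le z$. By induction, $a_t$ is nondecreasing.

Since $\vartheta_1=La_1$ and $H_1=\vartheta_1a_1$, equation (4) for $t=2$ reads $\rho_2^2=\vartheta_1^2\rho_2+1+\vartheta_1$. This gives both bounds on $\rho_2$.

Let $\omega_t:=H_t/A_t=1-c_t/\eta$ and $\lambda_t:=a_t/A_t$. For $t\ge2$, relations (4)–(5) give

$$\frac1{c_t}=\frac1\eta+\lambda_tL+(1-\lambda_t)\frac{\omega_{t-1}}\eta,\qquad\frac{\rho_t^2}{\rho_t+1+\omega_{t-1}}=\frac{\vartheta_t}{LA_{t-1}}.$$

As $1/c_1=L+1/\eta$ and $\omega_1\le L\eta$, we have $c_2\ge c_1$. Suppose that $c_1\le\dots\le c_t$, so that $\omega_t\le\omega_{t-1}\le L\eta$. The right side of the second identity decreases with $t$, whence $\rho_{t+1}\le\rho_t$ and $\lambda_{t+1}\le\lambda_t$. The first identity then gives $c_{t+1}\ge c_t$. ∎

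**Lemma 3** *For every $N\ge1$,*

$$\frac1{A_N}\le\frac{2L}{N^2}+\frac5{4\eta N},\qquad\frac{c_N}{A_N}\le\frac{\sqrt2}N.\tag{11}$$

*Proof.* Put $w_t:=\sqrt{\vartheta_t}$, which is nonincreasing, and

$$\bar A_t:=\frac{A_{t-1}+A_t}2,\qquad\hat A_t:=\frac{S_t}{1+w_t}=\frac{L\eta^2(1-w_t)^2(1+w_t)}{w_t^2}.$$

*Step 1: $\hat A_t\ge\bar A_t$ whenever $\vartheta_t>1/5$.* This holds for $t=1$, since $S_1=2\bar A_1$. Assume it for $t$, and let $\vartheta_{t+1}>1/5$. We first show that

$$A_t^5\le\hat A_t^2\bar A_{t+1}^3.\tag{12}$$

For $t\ge2$, let $r:=a_t/(2A_t)$, which is at most $1/3$ by Lemma 2. Then $\hat A_t\ge(1-r)A_t$ and $\bar A_{t+1}\ge(1+r)A_t$. Moreover $(1-r)^2(1+r)^3\ge(1-2r^2)(1+r)\ge1$, so (12) holds. For $t=1$, (12) follows from $(1+w_1)^2\le2\rho_2^2\le(1+\rho_2/2)^3$, where the last inequality uses $\rho_2\le2$.

Write $w=w_{t+1}$ and $y=\hat A_{t+1}/\bar A_{t+1}$. The function $v\mapsto(1-v)^3v^2/(1+v)$ decreases on $[2/5,1]$, so $(1-w_t)^5/\hat A_t\le(1-w)^5/\hat A_{t+1}$. Together with (12), this gives

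$$A_t-H_t=\frac{(1-w_t)A_t^2}{\hat A_t}\le\frac{(1-w)A_t^2}{\hat A_t^{4/5}\hat A_{t+1}^{1/5}}\le(1-w)\bar A_{t+1}\,y^{-1/5}.$$

Since $S_{t+1}=2\bar A_{t+1}-(A_t-H_t)$, we get

$$(1+w)y+(1-w)y^{-1/5}\ge2.$$

The left side is convex in $y$. It equals $2$ at $y=1$, and it is at most $2-w^2$ at $y=1/(1+w)$. Finally $y\ge1/(1+w)$, because $S_{t+1}\ge\bar A_{t+1}$. Hence $y\ge1$.

*Step 2: comparison with a continuous curve.* Let $\Phi(\tau):=\tau^2/(2L+5\tau/(4\eta))$. Its inverse is

$$T(A)=kA+\sqrt{k^2A^2+2LA},\qquad k:=\frac5{8\eta}.$$

Since $T''(A)=-L^2(k^2A^2+2LA)^{-3/2}$, the derivative $T'$ is decreasing and convex. It is also at least $2k$.

We claim that $a_tT'(\bar A_t)\ge1$. This is immediate if $a_t\ge4\eta/5$. Otherwise $\vartheta_t>1/5$. With $\theta:=2L/(2L+5\tau/(4\eta))$, one computes

$$\Phi'(\tau)=\tfrac45\eta(1-\theta^2),\qquad\Phi(\tau)=\frac{2L\Phi'(\tau)^2}{\theta(1+\theta)^2}.$$

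Choose $\tau$ with $\Phi'(\tau)=a_t$. Then $w_t^2=(1+4\theta^2)/5$, so $w_t\ge(1+4\theta)/5$ by the Cauchy–Schwarz inequality. Consequently

$$2w_t^2(1+w_t)-\theta(1+\theta)^2\ge\frac{(1-\theta)^2(12+7\theta)}{25}\ge0.$$

By Step 1, $\bar A_t\le La_t^2/(w_t^2(1+w_t))\le\Phi(\tau)$. Thus $T'(\bar A_t)\ge1/\Phi'(\tau)=1/a_t$, as claimed.

By convexity of $T'$, we have $T(A_t)-T(A_{t-1})\ge a_tT'(\bar A_t)\ge1$. Hence $A_N\ge\Phi(N)$, which is the first bound in (11).

Finally, by (4), the number $v:=c_N/A_N=a_N/S_N$ satisfies $Lv^2+v/\eta=1/S_N\le1/A_N$. The first bound therefore excludes $v>\sqrt2/N$. ∎

**Proof of Theorem 1:** Note that $H_t=A_t(H_{t-1}+\vartheta_tA_t)/S_t$ and $\bar c_t=a_tH_{t-1}/S_t$. Define

$$u_t:=\frac{La_tc_t}{H_t},\qquad\text{so that}\qquad1-u_t=\frac{\bar c_tA_t}{\eta H_t},\qquad S_t-u_tA_t=\frac{A_tH_{t-1}}{H_t}.$$

We apply Lemma 1 with the backward recursion

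$$W_N=0,\qquad W_{t-1}=\bar c_td_t+(1-u_t)W_t.$$

Since $\bar c_1=0$, we have $W_0=0$. Also $D_t=a_td_t-u_tW_t$.

By backward induction, $W_{t-1}=\bar c_t(y_t-x_t)$, where $y_N=x_{N+1}$ and

$$y_t=x_{t+1}+\frac{A_ta_{t+1}}{\eta S_{t+1}}(y_{t+1}-x_{t+1}).$$

The coefficient lies in $[0,1]$, so every $y_t$ is in $X$. Hence (10) applies with $W=u_tW_t$. Its last two terms then equal $(u_t^2\|W_t\|^2-\|D_t\|^2)/(2a_t^2)$.

We next verify the identity

$$\frac{L\|U_t\|^2}{A_t}+\frac{u_t^2\|W_t\|^2}{a_t^2}=\frac{L\|D_t\|^2}{S_t}+\frac{L\|W_t\|^2}{H_t}-\frac{L\|W_{t-1}\|^2}{H_{t-1}},\tag{13}$$

in which the last term is omitted for $t=1$. For $t=1$ it follows from $U_1=D_1$, $u_1=1$ and $H_1=La_1^2$. For $t\ge2$, expanding squares gives

$$\frac{\|U_t\|^2}{A_t}+\frac{\|W_{t-1}\|^2}{H_{t-1}}=\frac{\|D_t\|^2}{S_t}+\frac{\|A_tW_{t-1}-H_{t-1}U_t\|^2}{A_tH_{t-1}S_t}.$$

Since $A_t\bar c_t=H_{t-1}c_t$, we have $A_tW_{t-1}-H_{t-1}U_t=(S_t-u_tA_t)W_t$. So (13) follows from

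$$\frac{LA_tH_{t-1}}{S_tH_t^2}+\frac{u_t^2}{a_t^2}=\frac{LA_t(H_{t-1}+\vartheta_tA_t)}{S_tH_t^2}=\frac L{H_t}.$$

Let $\delta_t:=G_t-p_t-q_t$. The two inner products in (8) sum to

$$\langle G_t,a_t(x_{t+1}-x^*)-u_tW_t\rangle-a_t\langle\delta_t,x_t-x^*\rangle-\langle q_t+\delta_t,D_t\rangle.$$

Apply (10) and (13), and telescope. Since $1/a_t^2-L/S_t=1/(\eta a_t)$, we obtain

$$A_N[\Psi(x_{N+1}^{ag})-\Psi^*]\le\frac{R^2}2+\mathcal R-\sum_{t=1}^N\Big[a_t\langle\delta_t,x_t-x^*\rangle+\langle q_t+\delta_t,D_t\rangle+\frac{\|D_t\|^2}{2\eta a_t}\Big].$$

On every sample path, the last two terms in the bracket sum to at least $-\eta a_t\|q_t+\delta_t\|^2/2$. This removes all dependence on later iterates. The vectors $x_t$ and $q_t$ are determined by $\xi_1,\dots,\xi_{t-1}$. Hence A1 gives $\mathbb E\langle\delta_t,x_t-x^*\rangle=0$ and $\mathbb E\|q_t+\delta_t\|^2\le\mathcal M^2+\sigma^2$. By Lemma 2, $\mathcal R=4\mathcal MRc_N$. Using (11), we conclude that

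$$\mathbb E[\Psi(x_{N+1}^{ag})-\Psi^*]\le\frac{LR^2}{N^2}+\frac{5R^2}{8\eta N}+\frac\eta2(\mathcal M^2+\sigma^2)+\frac{4\sqrt2\,\mathcal MR}N.$$

The stated value of $\eta$ gives (6). ∎

### 4.2 Analysis of the lower bound

By scaling and translation, we may assume that $L=1$ and that $X$ is centered at $0$. We first work in $\mathbb R^{N+2}$, with $V_t:=\operatorname{span}(e_1,\dots,e_t)$ and $V_0:=\{0\}$. Put

$$r:=\frac R{\sqrt{N+2}},\quad\nu:=\frac{sR}{N^{3/2}},\quad\beta:=\sqrt{\mathcal M^2-\nu^2},\quad\alpha_t:=\frac r{t+N^{2/3}},\quad\gamma_t:=\alpha_t+\frac{3\nu}2.$$

The condition $s\le\mu/\sqrt5$ means that $\beta\ge2\nu$. Define offsets by $b_{N+1}=0$ and

$$b_t-b_{t+1}=\Delta_t:=\gamma_t^2-3\nu\gamma_{t+1}+3\nu^2.$$

Let $\epsilon:=s+N^{-2/3}$. Uniformly in $t\le N+1$,

$$\nu=\mathcal O(\epsilon)\gamma_t,\qquad(1-\mathcal O(\epsilon))\gamma_t\le\gamma_{t+1}\le\gamma_t,\qquad\Delta_t=(1+\mathcal O(\epsilon))\gamma_t^2.\tag{14}$$

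We choose $s_0$ and $N_0$ so that $\epsilon$ is below a sufficiently small absolute constant, and use (14) without further comment.

For $1\le t\le N+1$, define

$$\begin{aligned}
Z_t(y)&:=\max\Big\{0,\ \max_{2\le k\le30,\ k<t}4(31-k)\big(y_{t-k+1}-y_{t-k}+\gamma_{t-k}/2\big)\Big\},\\
\phi_t(y)&:=b_t-\gamma_ty_t+\nu\max\{y_t-y_{t+1}+89Z_t(y),\ 90Z_t(y)\},\\
\psi_t(y)&:=b_t+\gamma_t(2y_t-3y_{t-1})-10\gamma_t^2\qquad(t\ge2).
\end{aligned}$$

Let $F_t$ be the maximum of all $\phi_j$ and $\psi_j$ with $j\le t$, and let $F:=F_{N+1}$. The instance is

$$f(x):=\min_y\Big\{F(y)+\tfrac12\|x-y\|^2\Big\},\qquad h(x):=\max_{j\le N+1}\{-\beta x_j+\nu\max(x_j{}_{+1},0)\}.\tag{15}$$

In this subsection, subscripts on $x$, $y$ and $p$ denote coordinates. The function $h$ is convex and $\mathcal M$-Lipschitz. The function $f$ is the Moreau envelope of a convex function, so it is convex with $1$-Lipschitz gradient. Moreover $\nabla f(x)=x-y$, where $y$ is the minimizer in (15).

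The first branch of $\phi_t$ involves the extra coordinate $y_{t+1}$. This is what allows $\Delta_t$ to be smaller than $\gamma_t^2$. The terms $Z_t$ and $\psi_t$ switch that branch off wherever $h$ cannot cancel the extra coordinate.

Given $x\in V_t$, let $y$ minimize $F_t(y)+\frac12\|x-y\|^2$, and put $p:=x-y$. Write each $\phi_j$ as a maximum of affine pieces, one for each choice of a branch and of a term in $Z_j$. Then $p$ is a convex combination of the gradients of pieces of $F_t$ that are active at $y$. A piece of $\phi_j$ has gradient $-\gamma_je_j+\mathcal O(\nu)$, and $\psi_j$ has gradient $\gamma_j(2e_j-3e_{j-1})$. Let $\theta\in[0,1]$ be the total weight of the first branch of $\phi_t$. Then

$$y\in V_{t+1},\qquad y_{t+1}=-p_{t+1}=\nu\theta.\tag{16}$$

**Lemma 4** *Let $1\le t\le N$, and let $x\in V_t$ satisfy $-\gamma_t\le x_t\le0$. Then $\nabla f(x)=p$.*

*Proof.* Since $F\ge F_t$, it suffices to show that $\phi_i(y)$ and $\psi_i(y)$ are at most $F_t(y)$ for all $i>t$. Write $\gamma=\gamma_t$, $\gamma'=\gamma_{t+1}$ and $Z=Z_t(y)$.

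Only $\phi_t$, $\psi_t$ and the first branch of $\phi_{t-1}$ contribute to $p_t$. Hence

$$-3\gamma\le y_t\le\gamma,\qquad F_t(y)\ge\phi_t(y)\ge b_t-\gamma^2+90\nu Z.\tag{17}$$

It follows that $\psi_{t+1}(y)\le b_{t+1}+2\nu\gamma+9\gamma^2-10\gamma'^2\le b_t-\gamma^2$. For $i\ge t+2$, we have $\psi_i(y)\le b_i\le b_t-1.8\gamma^2$. This disposes of the $\psi_i$.

For $i>t$, (16) gives

$$\phi_i(y)\le b_i-(\gamma_i-\nu)y_i+90\nu Z_i(y),\qquad y_i\ge0.\tag{18}$$

If $Z_i(y)>0$, let $j=i-k$ be the index of a term attaining it. We distinguish three cases.

*Case 1: $j\ge t$.* Then $i\ge t+2$ and $Z_i(y)=\mathcal O(\gamma)$. So $\phi_i(y)\le b_t-(1.8-\mathcal O(\epsilon))\gamma^2\le F_t(y)$.

*Case 2: $j=t-1$.* Let $\zeta:=y_t-y_{t-1}+\gamma_{t-1}/2>0$. By (18), $\phi_i(y)\le b_{t+1}+\mathcal O(\nu)\zeta$. On the other hand,

$$\phi_{t-1}(y)\ge b_{t-1}-\gamma_{t-1}y_{t-1}\ge b_{t-1}-\tfrac32\gamma_{t-1}^2+\gamma_{t-1}\zeta\ge b_{t+1}+\gamma_{t-1}\zeta.$$

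Thus $\phi_i(y)\le\phi_{t-1}(y)$.

*Case 3: $j\le t-2$, or $Z_i(y)=0$.* Comparing coefficients gives $Z_i(y)\le\frac{29}{30}Z$. For $i\ge t+2$, the claim follows from (17) and (18). For $i=t+1$,

$$\phi_{t+1}(y)\le b_{t+1}-(\gamma'-\nu)\nu\theta+87\nu Z.$$

Suppose first that the second branch of $\phi_t$ has positive weight. Then it is active, so $Z\ge y_t-y_{t+1}\ge y_t-\nu$ if $\nu>0$. Using that branch, for any $\nu\ge0$,

$$\phi_t(y)-\phi_{t+1}(y)\ge\Delta_t-(\gamma-3\nu)y_t-3\nu^2\ge3\nu(\gamma-\gamma')\ge0.$$

Suppose instead that its weight is zero. Then $y_t\le(\gamma-\nu)\theta+\nu(1-\theta)$. Using the first branch,

$$\phi_t(y)-\phi_{t+1}(y)\ge\Delta_t-(\gamma-\nu)\big(\nu+(\gamma-2\nu)\theta\big)+(\gamma'-2\nu)\nu\theta.$$

The right side decreases in $\theta$, and at $\theta=1$ it equals $2\nu(\gamma-\gamma')\ge0$. ∎

The next lemma establishes the cancellation.

**Lemma 5** *If $1\le t\le N$ and $x\in V_{t-1}$, there is $q\in\partial h(x)$ with $\nabla f(x)+q\in V_t$. If $\nu=0$, then $q$ can be chosen so that both summands lie in $V_t$.*

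*Proof.* By Lemma 4, $\nabla f(x)=p$. The terms of $h(x)$ with $j\ge t$ all vanish, so $h$ has a subgradient in $V_t$ at $x$. By (16), this settles the case $\nu\theta=0$.

Let $\nu\theta>0$. We shall prove that

$$x_j\ge0\quad\text{and}\quad x_{j+1}\le2x_j\qquad\text{for all }j<t.\tag{19}$$

Since $\beta\ge2\nu$, this implies $h(x)=0$. Then $q=-\beta e_t+\nu\theta e_{t+1}$ belongs to $\partial h(x)$, and $p+q\in V_t$.

The first branch of $\phi_t$ is active at $y$. Hence

$$0\le Z_t(y)\le y_t-y_{t+1}\le y_t\le\gamma_t,\qquad F_t(y)=\phi_t(y)\le b_t-(\gamma_t-90\nu)y_t\le b_t.$$

Fix $j<t$ and put $k:=t-j$. From $b_j-\gamma_jy_j\le\phi_j(y)\le b_t$, we get

$$y_j\ge\big(\min\{k,30\}-\mathcal O(\epsilon)\big)\gamma_j.\tag{20}$$

*Suppose that $k>30$.* The inequality $\psi_{j+1}(y)\le b_t\le b_{j+1}$ gives $y_{j+1}\le\frac32y_j+5\gamma_j$. The list of gradients gives $p_j\ge-(3+\mathcal O(\epsilon))\gamma_j$ and $p_{j+1}\le(2+\mathcal O(\epsilon))\gamma_j$. By (20), $x_j\ge0$ and

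$$2x_j-x_{j+1}\ge\tfrac12y_j-(13+\mathcal O(\epsilon))\gamma_j\ge0.$$

*Suppose that $2\le k\le30$.* Since $Z_t(y)\le\gamma_j$, we have $y_{j+1}\le y_j-\gamma_j/4$. Thus $\psi_{j+1}(y)<b_{j+1}-\gamma_{j+1}y_{j+1}\le\phi_{j+1}(y)$, so $\psi_{j+1}$ is inactive. It follows that $p_j\ge-(1+\mathcal O(\epsilon))\gamma_j$ and $p_{j+1}\le\mathcal O(\epsilon)\gamma_j$. By (20), $x_j\ge0$ and

$$2x_j-x_{j+1}\ge y_j-\big(\tfrac74+\mathcal O(\epsilon)\big)\gamma_j\ge0.$$

*Suppose that $k=1$.* As $x_t=0$, we only need $x_{t-1}\ge0$. By (20), $y_{t-1}\ge0$. So $\psi_t(y)\le b_t-8\gamma_t^2$, and $\psi_t$ is inactive by (17). Hence

$$x_{t-1}\ge y_{t-1}-(1+\mathcal O(\epsilon))\gamma_{t-1}\ge-\gamma_{t-1}.$$

If $x_{t-1}\le0$, Lemma 4 with index $t-1$ would give $\nabla f(x)\in V_t$. This contradicts $p_{t+1}=-\nu\theta\ne0$, and (19) is proved. ∎

**Lemma 6** *Let $\bar x:=r(1,\dots,1)$, so that $\|\bar x\|=R$. For every $x\in V_N$, the difference $\Psi(x)-\Psi(\bar x)$ is at least the right side of (7).*

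*Proof.* For $x\in V_N$, we have $h(x)\ge0$. Since $F(y)\ge-\gamma_{N+1}y_{N+1}$, we also have $f(x)\ge-\gamma_{N+1}^2/2$. At $\bar x$,

$$h(\bar x)=-(\beta-\nu)r,\qquad f(\bar x)\le F(\bar x)\le\max_t(b_t-\gamma_tr)+\mathcal O(\nu\gamma_1).$$

The relation $\alpha_j\alpha_{j+1}=r(\alpha_j-\alpha_{j+1})$ gives

$$\Delta_j=(r+\alpha_j+3\nu)(\alpha_j-\alpha_{j+1})+\tfrac34\nu^2.$$

Summing from $j=t$ to $N$, we find $b_t-\gamma_tr\le-\gamma_{N+1}r+\frac34N\nu^2+\mathcal O(\gamma_1^2)$. Therefore

$$\Psi(x)-\Psi(\bar x)\ge\alpha_{N+1}r+\Big(\beta+\frac\nu2\Big)r-\frac34N\nu^2-\mathcal O(\gamma_1^2).$$

In units of $R^2/N^2$, the four terms are, respectively,

$$1-\mathcal O(N^{-1/3}),\qquad(1-\mathcal O(N^{-1}))\big(\sqrt{\mu^2-s^2}+s/2\big),\qquad-\tfrac34s^2,\qquad-\mathcal O(N^{-1/3}).\qquad∎$$

**Proof of Theorem 2:** Fix the following selection $g(x)\in\partial\Psi(x)$. For $x\in V_{N-1}$, take the least $t$ with $x\in V_{t-1}$, and let $g(x)$ be the least-norm element of $\partial\Psi(x)\cap V_t$. This set is nonempty by Lemma 5. Elsewhere, take the least-norm subgradient.

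We build an $n\times(N+2)$ matrix $P$ with orthonormal columns while running the method. After the $t$-th query $z^t$, choose the $t$-th column orthogonal to $z^1,\dots,z^t$ and to the earlier columns. After the output is announced, choose the last two columns orthogonal to all queries, to the output and to the earlier columns. This is possible because $n\ge2N+3$.

We have $P^Tz^t\in V_{t-1}$ and $g(P^Tz^t)\in V_t$. The answers $\Psi(P^Tz^t)$ and $Pg(P^Tz^t)$ thus involve only columns already chosen. They are the answers of the fixed instance $f\circ P^T+h\circ P^T$, which has the required constants. Since $P^T\hat x_N\in V_N$ and $P\bar x\in X$, Lemma 6 gives (7).

For $s=0$, the second assertion of Lemma 5 allows the same argument with the separate oracle. ∎

### 4.3 Analysis for the separate oracle

**Proof of Theorem 3:** Put $\varepsilon_t:=2\mu t/N\le1/2$, and define positive stepsizes by

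$$La_t^2=A_t+(1-\varepsilon_t)A_{t-1},\qquad c_t=\frac{A_t}{La_t}.$$

Then $c_1=a_1=1/L$ and $\bar c_t=(1-\varepsilon_t)A_{t-1}/(La_t)$. Set $\bar c_{N+1}:=0$. We run the algorithm of Section 2 with $G_t:=p_t+\hat q_t$, where $\hat q_0:=0$ and

$$(a_t+\bar c_{t+1})\hat q_t=a_tq_t+\bar c_t\hat q_{t-1}.$$

Apply Lemma 1 with $W_t=\bar c_{t+1}d_{t+1}$ for $t<N$ and $W_N=0$, so that $D_t=a_td_t-W_t$. The definition of $\hat q_t$ gives

$$\sum_{t=1}^N\langle\hat q_t,a_t(x_{t+1}-x^*)-W_t\rangle=\sum_{t=1}^Na_t\langle q_t,x_{t+1}-x^*\rangle.$$

The inner products in (8) therefore sum to

$$\sum_{t=1}^N\big[\langle G_t,a_t(x_{t+1}-x^*)-W_t\rangle-a_t\langle q_t,d_t\rangle\big].$$

Now use (10). Since $Lc_t/A_t=1/a_t$, the terms in $\langle d_t,W_t\rangle$ cancel. For $t\ge2$, the total coefficient of $\|d_t\|^2/2$ is

$$-1+\frac{c_t}{a_t}+\frac{L\bar c_t^2}{A_{t-1}}=-\frac{\varepsilon_t\bar c_t}{a_t}.$$

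For $t=1$ it is zero, and $\|d_1\|\le R$. Maximizing over $d_t$ for $t\ge2$ gives

$$A_N[\Psi(x_{N+1}^{ag})-\Psi^*]\le\frac{R^2}2+\sum_{t=2}^N\frac{a_t^3\mathcal M^2}{2\varepsilon_t\bar c_t}+\frac{\mathcal MR}L+\mathcal R.\tag{21}$$

It remains to estimate the stepsizes. By induction, $a_t\le t/L$. Also

$$\sqrt{A_t}-\sqrt{A_{t-1}}\ge\frac{a_t}{\sqrt{2(A_t+A_{t-1})}}\ge\sqrt{\frac{1-\varepsilon_t/2}{2L}}.$$

Summing, we get $A_t\ge3t^2/(8L)$ and

$$\frac1{A_N}\le\frac{2L}{N^2}\Big(1+\frac\mu2+\mathcal O(\mu^2+N^{-1})\Big).\tag{22}$$

For $t\ge2$, it follows that $a_t/\bar c_t=1+A_t/((1-\varepsilon_t)A_{t-1})=2+\mathcal O(\mu+1/t)$. The sum in (21) is thus at most $\frac14\mu R^2(1+\mathcal O(\mu+N^{-1}))$.

Finally, $La_t^2=(2-\varepsilon_t)A_t-(1-\varepsilon_t)a_t$ implies

$$c_t=\sqrt{\frac{A_t}{(2-\varepsilon_t)L}}+\mathcal O(1/L).$$

The increments of $\sqrt{A_t}$ are $\mathcal O(L^{-1/2})$, and those of $\varepsilon_t$ are $\mathcal O(1/N)$. Hence $|c_t-c_{t-1}|=\mathcal O(1/L)$. The last two terms of (21) are therefore $\mathcal O(\mathcal MRN/L)=\mathcal O(R^2N^{-1/2})$. Multiplying (21) by (22) proves the theorem. ∎

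## 5 Concluding remarks

For Euclidean problems whose smooth component is defined on the whole space, the constants in Lan's bound (2) can asymptotically be lowered to $C_1=1$ and $C_2=\sqrt5/2$. No deterministic method can lower the first, or lower the second while keeping the first. The second constant does not appear in either special case. It arises from a cancellation between the two components, which the sum oracle conceals.

The sharpness proved here concerns a bound that holds uniformly in the parameters. For $\sigma=0$ and a fixed value of $\mu$, our results determine the asymptotic minimax error within a factor $\sqrt5/2<1.12$, and to first order as $\mu\downarrow0$. Its exact dependence on $\mu$ and $\sigma$ remains open. Our hard instance selects particular subgradients at kinks of $h$, and we do not know whether a randomized method can improve on $\sqrt5/2$.
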